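# One Worker Is Not Enough: Sharp Rates and Thresholds for Scaled Sign SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaled signSGD multiplies the sign of a stochastic gradient by its $\ell_1$-norm, so one sample determines both the direction and the length of a step. This paper asks what this reuse costs, and how many workers are needed to remove the cost by majority vote. Three noise models are considered. 1) For Gaussian noise, one worker needs $\Theta(\epsilon^{-6})$ iterations to find an $\epsilon$-stationary point, and its best rate under the Polyak-Łojasiewicz (PL) inequality is $\Theta(k^{-1/2})$. Two workers already attain $O(\epsilon^{-4})$ and $O(1/k)$. 2) If each sign is correct with probability at least $p$, then $M$ workers guarantee convergence exactly when $p\ge p_M$, where $p_1=p_2=1$, $p_3=1/\sqrt2$, and $p_M\approx\frac12+\frac1{2M}$. 3) If the noise is symmetric and unimodal only coordinatewise, the worst limiting error is of order $M^{-2}$. The results also correct earlier convergence claims for these algorithms.

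## I. Introduction

Consider the problem
$$\min_{x\in\mathbb R^d} f(x),\tag{1}$$
where $f$ is smooth, possibly nonconvex, and accessed through stochastic gradients. Sign-based methods are attractive for (1) because a worker sends about one bit per coordinate.

The unscaled method, signSGD, has been analyzed with large batches [2], symmetric unimodal noise [3], and signs that are correct with probability above $1/2$ [4]. It can fail for general noise [6]. Recent work studies momentum variants [8] and separations from SGD in the $\ell_1$-norm [9]. The benchmark for finding an $\epsilon$-stationary point is $\epsilon^{-4}$ samples.

Steepest descent in the maximum norm also multiplies the sign by the $\ell_1$-norm of the gradient [5], [7]. Li, Lin, Li, Hong and Chen [1] proved linear convergence of this method with exact gradients. They then studied scaled signSGD,
$$x_{k+1}=x_k-\alpha_k\|\tilde g_k\|_1\operatorname{sign}(\tilde g_k),\tag{2}$$
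and its version with $M$ workers,
$$x_{k+1}=x_k-\alpha_k\bar N_k\operatorname{sign}\Big(\sum_{m=1}^M\operatorname{sign}(\tilde g_k^m)\Big),\qquad \bar N_k:=\frac1M\sum_{m=1}^M\|\tilde g_k^m\|_1.\tag{3}$$
An $O(1/k)$ rate is stated in [1] whenever the success probabilities are bounded away from $1/2$. The proofs, however, factor the expectation of the scale times the sign, although both come from the same samples. This raises the question: *what does the dependence cost, and how many workers remove that cost?*

**Contributions.** First, the worst-case rate of (2) is determined for Gaussian noise. The upper and lower bounds match in the accuracy, the noise level and the condition number. The lower bound allows adaptive learning rates, and shows that scaling makes signSGD polynomially slower.

Second, two workers are shown to restore the usual rates, with no dimension factor and no uniform bound on the success probabilities.

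Third, the exact success probability that (3) needs is found. The limiting error is determined up to universal constants, both below this threshold and under the noise model of [3].

**Notations.** The Euclidean norm is $\|\cdot\|$, and $\operatorname{sign}(0)=0$. Write
$$g_k=\nabla f(x_k),\quad G_k=\|g_k\|_1,\quad V_k=f(x_k)-f^*,\quad \xi_k=\tilde g_k-g_k,$$
where $f^*$ is the minimum value. The expectation conditional on the past is $\mathbb E_k$, and the mean direction $h_k$ is defined by $\mathbb E_kx_{k+1}=x_k-\alpha_kh_k$. The letters $c,C$ denote positive universal constants that may change from line to line.

## II. Counterexamples for Scaled signSGD

Both examples apply (2) to $f(x)=\|x\|^2/2$ on $\mathbb R^2$ with i.i.d. additive noise. The first is a Gaussian version of a construction in [6].

**Example 1.** Let $\xi=Z(1,-1)^\top$ with $Z\sim\mathcal N(0,1)$. Put $a_k=x_{k,1}+x_{k,2}$, and assume $a_0\ne0$ and $\alpha_k\le1/4$.

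The two signs are opposite, so that $a_{k+1}=a_k$, unless $|x_{k,1}-x_{k,2}+2Z|\le|a_k|$. This event has probability at most $|a_k|/2$, and on it $a_{k+1}=(1-2\alpha_k)a_k$ almost surely. Hence $\mathbb E_k|a_{k+1}|^{-1}\le|a_k|^{-1}+2\alpha_k$. Since $V_k\ge a_k^2/4$, Jensen's inequality gives
$$\mathbb EV_k\ge\frac14\Big(|a_0|^{-1}+2\sum_{l<k}\alpha_l\Big)^{-2}.$$
With $\alpha_k=O(1/k)$, the error is therefore at least of order $1/\ln^2k$.

**Example 2.** Fix any $p\in(1/2,1)$ and put $q=1-p$. Let $\xi=0$ with probability $p$, $\xi=(1,0)^\top$ with probability $q/2$, and $\xi=(-1,\pm2)^\top$ with probability $q/4$ each. The noise is bounded and unbiased, and every sign is correct with probability at least $p$. However,
$$h_{k,1}=x_{k,1}+\mathbb E_k\big[|\tilde g_{k,2}|\operatorname{sign}(\tilde g_{k,1})\big]\le\|x_k\|_1+q\operatorname{sign}(x_{k,1}-1)\le2\|x_k\|_1-q.$$
Let $\sum_k\alpha_k=\infty$. If $\limsup_k\mathbb E\|x_k\|_1<q/2$, this inequality forces $\mathbb Ex_{k,1}\to\infty$, a contradiction. Thus $\limsup_k\mathbb EV_k\ge q^2/16$.

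**Remark 1.** Example 2 covers both constant and diminishing learning rates. It contradicts both parts of Theorem 2 in the arXiv version of [1]. The deterministic result, Theorem 1 of [1], is unaffected.

## III. Sharp Rate of Scaled signSGD

The first three assumptions are those of [1].

**Assumption 1.** $\|\nabla f(x)-\nabla f(y)\|_1\le L\|x-y\|_\infty$ for all $x,y$.

**Assumption 2.** $\|\nabla f(x)\|_1^2\ge2\mu(f(x)-f^*)$ for all $x$, where $0<\mu\le L$.

**Assumption 3.** Given the past, the workers' samples are i.i.d., with $\mathbb E_k\xi_k=0$ and $\mathbb E_k\|\xi_k\|_1^2\le\sigma^2$.

Assumption 2 holds when $f$ is $\mu$-strongly convex in the maximum norm. The next three assumptions are alternative models for the conditional law of the noise, which may change along the trajectory.

**Assumption 4.** For some $p\in(1/2,1)$, the sign of each nonzero $g_{k,i}$ is estimated correctly with probability at least $p$.

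**Assumption 5.** Each coordinate of $\xi_k$ is symmetric and unimodal.

**Assumption 6.** Assumption 5 holds, and $\xi_k$ has the same law as $-\xi_k$.

Centered Gaussian noise with any covariance satisfies Assumption 6.

An algorithm is said to have *descent constant* $\gamma\in(0,1]$ if $g_k^\top h_k\ge\gamma G_k^2$ for all $k$. The following standard consequence serves as a benchmark. All proofs are in the Appendix.

**Proposition 1.** *Under Assumptions 1 and 3, suppose that (3) has descent constant $\gamma$.*

1. *Under Assumption 2, let $k_0=\frac{4L}{\mu\gamma^2}$ and $\alpha_k=\frac{2}{\mu\gamma(k+k_0)}$. Then*
$$\mathbb EV_k\le\Big(\frac{k_0}{k+k_0}\Big)^2V_0+\frac{\sigma^2}{\mu}\cdot\frac{k_0}{k+k_0}.$$
2. *Let $\epsilon\le\sigma$ and $\alpha_k=\frac{\gamma\epsilon^2}{8L\sigma^2}$. Then $\frac1T\sum_{k<T}\mathbb EG_k^2\le\epsilon^2$ for $T\ge32LV_0\sigma^2/(\gamma^2\epsilon^4)$.*

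A single worker satisfies only the following weaker bounds.

**Theorem 1.** *For (2), let Assumptions 1, 3 and 6 hold.*

1. *Under Assumption 2, let $k_0=64L/\mu$ and $\alpha_k=8\mu^{-1}k_0^{-1/4}(k+k_0)^{-3/4}$. Then*
$$\mathbb EV_k\le\Big(\frac{k_0}{k+k_0}\Big)^2V_0+\frac{2\sigma^2}{\mu}\sqrt{\frac{k_0}{k+k_0}}.$$
2. *Let $\epsilon\le\sigma$ and $\alpha_k=\frac{\epsilon^3}{96L\sigma^3}$. Then $\frac1T\sum_{k<T}\mathbb EG_k^2\le\epsilon^2$ for $T\ge4608LV_0\sigma^4/\epsilon^6$.*

Both bounds are tight.

**Theorem 2.** *There is a universal $c>0$ with the following property. Whenever $\mu\le cL$ and $\epsilon\le c\sigma$, there exist a problem in dimension $d=O(\ln(\sigma/\epsilon))$ satisfying Assumptions 1–3 and a point $x_0$ with $V_0=2\epsilon^2/(3\mu)$ such that:*

1. *the noise is Gaussian, with covariance depending only on the current point;*
2. *for any learning rates $\alpha_k\in[0,2/L]$, which may depend on the past, the iterates of (2) satisfy, with probability at least $1/2$,*
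$$G_k\ge\epsilon\quad\text{and}\quad V_k\ge\frac{\epsilon^2}{6\mu}\qquad\text{for all }k\le c\,\frac{L\sigma^4}{\mu\epsilon^4}.$$

**Remark 2.** Eliminating $\epsilon$ gives a worst-case error of order $\frac{\sigma^2}{\mu}\sqrt{L/(\mu k)}$ for $k\ge CL/\mu$. Eliminating $\mu$ gives $\Omega(LV_0\sigma^4/\epsilon^6)$ iterations. These match the two parts of Theorem 1. In comparison, unscaled signSGD needs only order $\epsilon^{-4}$ iterations for such noise [3].

**Remark 3.** The lower bound borrows two ideas: noise orthogonal to the gradient [11], and progress that occurs only on rare events [12]. The mechanism specific to (2) is that the rare samples with informative signs also have small norms.

## IV. The Distributed Setting

### A. Jointly Symmetric Noise

**Theorem 3.** *Under Assumptions 3 and 6, algorithm (3) has descent constant $1/9$ for every $M\ge2$.*

**Remark 4.** By Proposition 1, the second worker improves $\epsilon^{-6}$ to $\epsilon^{-4}$, and $k^{-1/2}$ to $k^{-1}$. Averaging a fixed number of Gaussian samples before applying (2) only rescales $\sigma$, so Theorem 2 still applies to it. Thus voting on two compressed gradients is polynomially faster, in the worst case, than compressing their exact average.

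### B. Noise without Joint Symmetry

Fix positive deterministic learning rates with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. The *worst limiting error* $\mathcal E$ of a noise model is the supremum of $\limsup_k\mathbb EV_k$ for (3). The supremum is over all $d$, $L$, $x_0$ and all problems in that model satisfying Assumptions 1–3 with the given $\mu,\sigma$.

Let $S_j$ be a sum of $j$ independent $\pm1$ variables with mean $\rho$, and define
$$\psi(\rho)=\mathbb E\operatorname{sign}(S_M),\qquad\theta_\pm(\rho)=\mathbb E\operatorname{sign}(S_{M-1}\pm1).$$
Thus $\theta_-$ is the expected vote when one given worker is wrong. For $M\ge3$, let $p_M$ be the unique solution of $\theta_-(2p_M-1)=0$ in $(1/2,1)$. Set $p_1=p_2=1$.

**Theorem 4.** *Under Assumption 4, the following statements hold for (3).*

1. *If $p\ge p_M$, then $\mathcal E=0$. The algorithm has descent constant $\theta_-+(\theta_+-\theta_-)/d>0$, evaluated at $\rho=2p-1$.*
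2. *If $p<p_M$, then*
$$\frac{(1-p)\sigma^2}{20\mu}\le\mathcal E\le\frac{128(1-p)\sigma^2}{\mu}.$$
3. *For $M\ge3$, one has $\frac1M\le2p_M-1\le\frac1{M-1}$.*

**Remark 5.** The first thresholds are $p_3=1/\sqrt2$, $p_4\approx0.653$ and $p_5\approx0.614$. Roughly $1/(2p-1)$ workers are necessary and sufficient. With fewer workers, the worst error has the same order as with one. The constant used in [1] is $\psi(2p-1)$, which is the constant of the unscaled vote [4].

Remark 5 of [1] suggests coordinatewise symmetric unimodal noise as a source of reliable signs. For this model, no finite number of workers guarantees exact convergence.

**Theorem 5.** *Under Assumption 5, for every $M\ge1$,*
$$\frac{c\,\sigma^2}{\mu M^2}\le\mathcal E\le\frac{C\sigma^2}{\mu M^2}.$$

**Remark 6.** For $M\ge2$, the errors in Theorems 4 and 5 can be removed at no communication cost. Let worker 1 supply the scale and let only the other workers vote. The expectation then factors. By (5) and (11) below, the descent constant is $2p-1$ under Assumption 4 and $1/3$ under Assumption 5, and Proposition 1 holds with the same proof. Making a step length independent of the current sample is a known device for adaptive methods [10].

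## V. Conclusion

Computing the scale and the signs from the same samples changes the behavior of scaled signSGD. For Gaussian noise it costs a factor $\sigma^2/\epsilon^2$ in complexity, which a second worker removes. Without joint symmetry it can create a bias, whose threshold and size have been determined.

The instance in Theorem 2 is nonconvex, has a state-dependent covariance of rank one, and has logarithmically growing dimension. The best single-worker rate for strongly convex objectives in a fixed dimension is left open.

## Appendix

### A. Preliminary Estimates

The index $k$ is omitted in one-step calculations, where expectations are conditional. Put $N=\|\tilde g\|_1$ and $n=\mathbb EN\ge G$. Since $\mathbb E\bar N^2\le\mathbb EN^2\le2G^2+2\sigma^2$, Assumption 1 gives
$$\mathbb E_kV_{k+1}\le V_k-\alpha_kg_k^\top h_k+L\alpha_k^2(G_k^2+\sigma^2).\tag{4}$$

The first lemma is a first-moment version of the estimate used in [3].

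**Lemma 1.** *Under Assumptions 3 and 5, let $\rho_i=\mathbb P(|\xi_i|<|g_i|)$, $\delta_i=\mathbb E|\xi_i|$ and $\delta=\sum_i\delta_i\le\sigma$. If $g_i\ne0$, then $\tilde g_i\neq0$ almost surely, $\mathbb E\operatorname{sign}(\tilde g_i)=\rho_i\operatorname{sign}(g_i)$, and $\rho_i\ge|g_i|/(|g_i|+2\delta_i)$. Moreover, for $g\ne0$,*
$$\sum_i|g_i|\rho_i\ge\frac{G^2}{G+2\delta}\ge\frac{G^2}{3n}.\tag{5}$$

*Proof.* By Khintchine's representation, $\xi_i$ has the law of $UY$, where $U$ is uniform on $[-1,1]$ and $Y\ge0$ is independent of $U$, with $\mathbb EY=2\delta_i$. This law is symmetric and has no nonzero atoms, which gives the first two claims. By Jensen's inequality,
$$\rho_i=\mathbb E\min\{1,|g_i|/Y\}\ge\mathbb E\frac{|g_i|}{|g_i|+Y}\ge\frac{|g_i|}{|g_i|+2\delta_i}.$$
Cauchy–Schwarz gives the first inequality in (5). Symmetry gives $\mathbb E|g_i+\xi_i|\ge\delta_i$, so $n\ge\max\{G,\delta\}$, and the second follows. ∎

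**Lemma 2.** *Under Assumptions 3 and 6,*
$$g^\top\mathbb E[N\operatorname{sign}(\tilde g)]\ge\frac34\cdot\frac{G^3}{G+2\sigma}.$$

*Proof.* For a realization of $\xi$, let $I=\{i:|\xi_i|<|g_i|\}$ and put
$$H=\sum_i\max\{|g_i|,|\xi_i|\},\qquad B=\sum_{i\in I}|g_i|,$$
$$Q=\sum_{i\notin I}g_i\operatorname{sign}(\xi_i),\qquad Q'=\sum_{i\in I}\xi_i\operatorname{sign}(g_i).$$
Almost surely, $\|g\pm\xi\|_1=H\pm(Q+Q')$ and $g^\top\operatorname{sign}(g\pm\xi)=B\pm Q$. Since $|Q'|\le B\le G\le H$, the average of the two products is
$$HB+Q(Q+Q')\ge HB-Q'^2/4\ge\tfrac34GB.$$
Take expectations, use the symmetry of $\xi$, and apply (5) to $\mathbb EB=\sum_i|g_i|\rho_i$. ∎

**Lemma 3.** *Under Assumptions 1–3, let $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. Suppose that, for some $\gamma>0$, $g^\top h\ge\gamma G^2$ whenever $G\ge r$. Then $\limsup_k\mathbb EV_k\le r^2/(2\mu)$.*

*Proof.* Smoothness gives $G^2\le2LV$, so $\sqrt{f-f^*}$ is $\sqrt{L/2}$-Lipschitz in the maximum norm. Put $v_k=\sqrt{V_k}$, $v_*=r/\sqrt{2\mu}$ and $D_k=\max\{v_k-v_*,0\}$. Since $2v_k(v_{k+1}-v_k)\le V_{k+1}-V_k$,
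$$D_{k+1}^2\le(D_k+v_{k+1}-v_k)^2\le D_k^2+\frac{D_k}{v_k}(V_{k+1}-V_k)+\frac L2\alpha_k^2\bar N_k^2,$$
where the middle term is zero if $D_k=0$. If $D_k>0$, then $G_k^2\ge2\mu v_k^2\ge r^2$. Hence (4) gives
$$\mathbb E_kD_{k+1}^2\le(1-2\mu\gamma\alpha_k)D_k^2+2L\alpha_k^2(G_k^2+\sigma^2).$$
As $G_k^2\le4L(D_k^2+v_*^2)$, for large $k$ one has $\mathbb ED_{k+1}^2\le(1-\mu\gamma\alpha_k)\mathbb ED_k^2+O(\alpha_k^2)$. Thus $\mathbb ED_k^2\to0$, and $v_k\le v_*+D_k$ finishes the proof. ∎

### B. Proofs of Proposition 1 and Theorem 1

If $g_k^\top h_k\ge\gamma(G_k^2-r^2)$ and $\alpha_k\le\gamma/(2L)$, then (4) yields
$$\mathbb EV_{k+1}\le\mathbb EV_k-\frac{\alpha_k\gamma}2\mathbb EG_k^2+\alpha_k\gamma r^2+L\sigma^2\alpha_k^2.\tag{6}$$
In Proposition 1, take $r=0$. In Theorem 1, Lemma 2 permits any $r\in(0,\sigma]$ with $\gamma=r/(4\sigma)$, because $G/(G+2\sigma)\ge r/(3\sigma)$ for $G\ge r$.

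For a constant learning rate, summing (6) gives
$$\frac1T\sum_{k<T}\mathbb EG_k^2\le\frac{2V_0}{\alpha\gamma T}+2r^2+\frac{2L\sigma^2\alpha}\gamma.$$
This proves part 2 of both results, with $r=\epsilon/3$ for Theorem 1.

For part 1, write $j=k+k_0$, and in Theorem 1 take $r=\sigma(k_0/j)^{1/4}$ at step $k$. In both results $\alpha_k=2/(\mu\gamma j)\le\gamma/(2L)$. By (6) and Assumption 2,
$$\mathbb EV_{k+1}\le\Big(1-\frac2j\Big)\mathbb EV_k+\frac{\sigma^2}\mu e_j,$$
where $e_j=k_0j^{-2}$ in Proposition 1 and $e_j=3\sqrt{k_0}\,j^{-3/2}$ in Theorem 1. Induction gives the stated bounds, using
$$\frac{1-2/j}{j^2}\le\frac1{(j+1)^2},\qquad\frac{j-1}{j^2}\le\frac1{j+1},\qquad\frac2{j^{1/2}}-\frac1{j^{3/2}}\le\frac2{(j+1)^{1/2}}.\qquad∎$$

### C. Proof of Theorem 2

The objective depends on three variables $y=(t,z)\in\mathbb R\times\mathbb R^2$. To make progress, $t$ must cross a sequence of gates that open only when $z$ is small. Most samples leave $t$ fixed and push $z$ outward.

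A normalized instance is built first, with parameter $\nu\le\nu_0$, noise level $\sigma\ge3$ and learning rates at most $\bar\alpha$. Here $\nu_0,\bar\alpha\le1/2$ are sufficiently small universal constants.

*Step 1: the objective.* Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $\phi$ be smooth and compactly supported, with $\phi(a)=a^2/2$ for $|a|\le3$. With $u=\|z\|$ and $R=\sqrt{1+u^2}$, define
$$P(t,u)=2[\chi(u)-\chi(\nu u)]\sin t-\frac{\chi(\nu u)\phi(\nu t)}{\nu},$$
$$F(t,z)=\frac\nu2(t^2+u^2)+K(R-1)+P(t,u).$$
The function $P$ vanishes for $u\le1$, and its first and second derivatives are bounded uniformly in $\nu$. Choose a universal $K$ such that $|\partial_tP|+|\partial_uP|\le Ku/(2R)$ everywhere. Then $F$ has a universally bounded Hessian, and
$$\|\nabla F\|_1\ge\nu|t|+\nu u+\frac{Ku}{2R},\qquad\frac\nu2t^2\le F\le\frac\nu2(t^2+u^2)+\frac{3Ku^2}{2R}.\tag{7}$$
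The bounds on $F$ follow by integrating $\partial_uF$ from $u=0$. Consequently, $\min F=0$ and $\|\nabla F\|_1^2\ge\frac23\nu F$. For $|t|\le3/\nu$, one also has
$$\partial_tF=(1-\chi(\nu u))(\nu t+2\chi(u)\cos t),\qquad\|\nabla F\|_1\le C(1+\nu u)\le C_1R,\tag{8}$$
with a fixed universal $C_1$.

*Step 2: the embedding and the noise.* Let $J=\lceil2\log_2\sigma\rceil+1$ and $w=(2^{-1},2^{-2},\dots,2^{-J},2^{-J})^\top$, whose entries sum to one. Split $x\in\mathbb R^{3(J+1)}$ into blocks $x^1,x^2,x^3$. Put $y_a=w^\top x^a$ and $f(x)=F(y)$.

The map $x\mapsto y$ does not increase the maximum norm, and its transpose preserves the $\ell_1$-norm. Hence $G=\|\nabla F\|_1$, Assumption 2 holds with constant $\nu/3$, and Assumption 1 holds with a universal constant $L_1$. Enlarge $L_1$ so that $2/L_1\le\bar\alpha$.

As $s$ ranges over $\{\pm1\}^{J+1}$, the number $w^\top s$ takes every even multiple of $2^{-J}$ in $[-1,1]$. At each $x$, one can therefore choose sign vectors $s^1,s^2,s^3$ such that:

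- $w^\top s^1=0$;
- $\omega=(w^\top s^2,w^\top s^3)$ is within distance $\sigma^{-2}$ of a unit vector orthogonal to $z$.

With a fresh $Z\sim\mathcal N(0,1)$, set $\xi^a_j=\sigma Zw_js^a_j/3$. Then $\|\xi\|_1=\sigma|Z|$, so Assumption 3 holds and $|N-\sigma|Z||\le G$. Since $\tilde g^a_j=w_j(\partial_aF+\sigma Zs_j^a/3)$, the next iterate almost surely satisfies
$$y_a'-y_a=\begin{cases}-\alpha N\operatorname{sign}(\partial_aF),&\sigma|Z|<3|\partial_aF|,\\-\alpha N\operatorname{sign}(Z)\,w^\top s^a,&\sigma|Z|>3|\partial_aF|.\end{cases}\tag{9}$$

*Step 3: the gates.* Start from $t_0=-1/\nu$ and $z_0=0$. Let $\tau$ be the first $k$ with $t_k>-1/(2\nu)$.

Suppose that $|t|\le3/\nu$. By (9), $t$ moves only if $\sigma|Z|<3|\partial_tF|$, and then it moves against the sign of $\partial_tF$. By (8), this requires $u\le2/\nu$, so $N\le4G\le C$. Thus the move has length at most $C\alpha\le1$. A move to the left also requires $\nu t>-2$. By induction, $|t_k|\le3/\nu$ for all $k<\tau$.

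Define the set of gates
$$\Gamma=(2\pi\mathbb Z+[0,1])\cap[1-1/\nu,\infty),$$
and let $\Theta(t)$ be the measure of $\Gamma\cap(-\infty,t]$. A move that increases $\Theta$ starts where $\nu t\ge-1$ and $\cos t\ge\cos1>1/2$. At such a point, (8) gives $\partial_tF\ge0$ if $u\ge2$. Therefore $\Theta$ can increase only when $u<2$.

*Step 4: a Lyapunov function.* Put $\Phi=\Theta(t)+R^{-4}$ and consider a step before $\tau$. Let $\mathcal R=\{\sigma|Z|\le3C_1R\}$, so that $\mathbb P(\mathcal R)\le CR/\sigma$.

On $\mathcal R$, one has $N\le4C_1R$, and hence $R'\ge(1-6C_1\alpha)R$. By Step 3, $\Theta$ increases by at most $C\alpha$, and only if $R<\sqrt5$. For small $\bar\alpha$, it follows that $\Phi'-\Phi\le C\alpha R^{-4}$.

Outside $\mathcal R$, (9) gives $t'=t$ and $z'=z\pm\alpha N\omega$, with $N\ge\frac23\sigma|Z|$. Since $|\omega^\top z|\le\sigma^{-2}u$ and $\|\omega\|^2\ge3/4$,
$$R'^2\ge R^2-2\alpha N\sigma^{-2}u+\tfrac34\alpha^2N^2\ge(1-4\sigma^{-4})R^2+\tfrac29\alpha^2\sigma^2Z^2.$$
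In this case,
$$\Phi'-\Phi\le C\sigma^{-4}-cR^{-4}\min\{1,(\alpha\sigma Z/R)^2\}.$$

Write $\beta=R/\sigma$. If $3C_1\beta\le1$, the event $\{|Z|>1\}$ lies outside $\mathcal R$. Combining the two cases gives
$$\mathbb E(\Phi'-\Phi)\le C\sigma^{-4}+R^{-4}\Big[C\alpha\beta-c\min\{1,\alpha^2/\beta^2\}\mathbb 1_{\{3C_1\beta\le1\}}\Big].$$
The bracket is at most a universal multiple of $\beta^4$, as three cases show:

- If $3C_1\beta>1$, this follows from $\alpha\le1$.
- If $3C_1\beta\le1$ and $\alpha\le\beta$, maximize the quadratic in $\al$ to obtain $C^2\beta^4/(4c)$.
- Otherwise, the bracket is at most $C\beta-c\le C^4\beta^4/c^3$.

Thus, whatever the learning rate,
$$\mathbb E_k\Phi_{k+1}\le\Phi_k+C\sigma^{-4}\qquad\text{on }\{k<\tau\}.\tag{10}$$
Now $\Phi_0=1$, $\Phi\ge0$, and $\Phi_\tau\ge\Theta(-1/(2\nu))\ge c/\nu$. Summing (10) up to $\min\{\tau,T\}$ yields
$$\mathbb P(\tau\le T)\le C\nu(1+T\sigma^{-4})\le\tfrac12\qquad\text{for }T\le c\sigma^4/\nu.$$
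Before $\tau$, (7) gives $G_k\ge1/2$ and $V_k\ge1/(8\nu)$. Also, $V_0=1/(2\nu)$.

*Step 5: scaling.* For the parameters in the theorem, put $\lambda=L/L_1$. Take the normalized instance with $\nu=3\mu/\lambda$ and noise level $\sigma/(2\epsilon)$. Replace $f(x)$ by $\frac{4\epsilon^2}{\lambda}f\big(\frac{\lambda x}{2\epsilon}\big)$ and multiply the noise by $2\epsilon$. A learning rate $\alpha_k\le2/L$ corresponds to the normalized rate $\lambda\alpha_k\le\bar\alpha$. The conclusions of Step 4 become those of the theorem. ∎

### D. Properties of the Majority Vote

Put $b=(\theta_+-\theta_-)/2$ and $\ell=\lfloor(M-1)/2\rfloor$. Conditioning on one vote gives $\theta_\pm=\psi+(\pm1-\rho)b$. Differentiating the product measure gives the Margulis–Russo formula $\psi'=Mb$.

For odd $M$, $b=\mathbb P(S_{M-1}=0)$. For even $M$, $b=\frac12\mathbb P(|S_{M-1}|=1)$. In both cases,
$$\psi'(\rho)=A(1-\rho^2)^\ell,$$
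where $A=\mathbb E|S_M|$ at $\rho=0$. One has $1\le A\le\sqrt M$, and Khintchine's inequality gives $A\ge\sqrt{M/2}$.

On $[0,1]$, the function $\psi$ is concave, with $\psi(0)=0$ and $\psi(1)=1$. For $\rho\le M^{-1/2}$, one also has $\psi\ge A\rho(1-\ell\rho^2/3)\ge5A\rho/6$. Consequently, on $[0,1]$,
$$\max\{\rho,\rho\psi'\}\le\psi\le A\rho,\qquad\psi\ge\tfrac12\min\{1,\sqrt M\rho\}.\tag{11}$$

By exchangeability, $h$ is unchanged if $\bar N$ is replaced by the norm of worker 1. Condition on that worker. If $\tilde g_i\ne0$ almost surely and $\mathbb E\operatorname{sign}(\tilde g_i)=\rho$, this gives
$$h_i=(\psi(\rho)-\rho b(\rho))\,n+b(\rho)\,\mathbb E[N\operatorname{sign}(\tilde g_i)].\tag{12}$$

More generally, let $g_i\ne0$, and suppose that the event $E_i$ of a correct sign has probability at least $p$. Counting zero signs as wrong, and lowering the other workers' success probabilities to $p$, can only worsen the vote. Thus, at $\rho=2p-1$,
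$$\operatorname{sign}(g_i)h_i\ge\theta_+\mathbb E[N\mathbb 1_{E_i}]+\theta_-\mathbb E[N\mathbb 1_{E_i^c}].\tag{13}$$
Equality holds if $\mathbb P(E_i)=p$ and zero signs do not occur.

### E. Proof of Theorem 3

Let $\eta_i=\operatorname{sign}(g_i)\mathbb E[N\operatorname{sign}(\tilde g_i)]\le n$. Lemma 2 gives $\sum_i|g_i|\eta_i\ge0$. Compute $g^\top h$ from (12) and subtract $b(0)$ times this sum. Since $b(\rho_i)\le b(0)=\theta_+(0)$,
$$g^\top h\ge\sum_i|g_i|\Big[(\psi(\rho_i)-\rho_ib(\rho_i))n+(b(\rho_i)-b(0))\eta_i\Big]\ge n\sum_i|g_i|\big(\theta_+(\rho_i)-\theta_+(0)\big).$$
For $\rho\in[0,1]$ and $M\ge2$,
$$\theta_+'=b\Big(M-1-\frac{2\ell\rho}{1+\rho}\Big)\ge b\lfloor M/2\rfloor\ge\frac{\psi'}3.$$
Hence $\theta_+(\rho_i)-\theta_+(0)\ge\rho_i/3$ by (11), and (5) gives $g^\top h\ge G^2/9$. ∎

### F. Proof of Theorem 4

*The threshold and part 3.* For $M\ge3$, $\theta_-$ is a nonconstant nondecreasing polynomial, with $\theta_-(0)<0$ and $\theta_-(1)=1$. Its root is therefore unique. For $M\le2$, $\theta_-(\rho)<0$ whenever $\rho<1$.

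At the root, $M\psi=(1+\rho)\psi'$. The bound $\psi\ge\rho\psi'$ gives $\rho\le1/(M-1)$. The bound $\psi\le A\rho$ then gives
$$M\rho\ge(1+\rho)(1-\ell\rho^2)\ge(1+\rho)(1-\rho/2)\ge1.$$

*Part 1.* Unbiasedness gives $\mathbb E[N\mathbb 1_{E_i}]\ge|g_i|$. Since $\theta_-\ge0$ and $b>0$, (13) yields
$$g^\top h\ge\theta_-G^2+2b\|g\|^2\ge(\theta_-+2b/d)G^2.$$
Apply Lemma 3 with $r=0$.

*Part 2, upper bound.* Put $q=1-p$, and for $G>0$ let $W=G^{-1}\sum_i|g_i|\mathbb 1_{E_i^c}$. Then $0\le W\le1$, $\mathbb EW\le q$ and $GW\le\|\xi\|_1$. By $N\le G+\|\xi\|_1$ and Cauchy–Schwarz,
$$\mathbb E[NW]\le\min\{qG,\sigma\}+\sqrt q\,\sigma\le G/4+2\sqrt q\,\sigma.$$
The last step uses $\sqrt{qG\sigma}\le G/4+q\sigma$. By (11), $\theta_+\ge b$. Hence (13) gives
$$g^\top h\ge\theta_+nG-2bG\,\mathbb E[NW]\ge bG^2/4\qquad\text{for }G\ge16\sqrt q\,\sigma.\tag{14}$$
Lemma 3 proves the bound. This argument is also valid for $p=1/2$.

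*Part 2, lower bound.* Let $f(x)=\frac{\mu'}2\bar x^2$, where $\bar x=\mathbf 1^\top x/d$ and $\mu'\in[\mu,2\mu]$. Then $G^2=2\mu'f$. Define a random vector
$$\zeta=\begin{cases}\mathbf 1/d&\text{with probability }p,\\\Lambda\mathbf e_j-\mathbf 1/d&\text{with probability }q/d,\quad j=1,\dots,d,\end{cases}$$
where $\mathbf e_j$ is a coordinate vector and $\Lambda=(d-p+q)/q$. Then $\mathbb E\zeta=\mathbf 1$. Moreover, $\|\zeta-\mathbf 1\|_1$ is at most $d$ in the first case and at most $2d/q$ in the others, so $\mathbb E\|\zeta-\mathbf 1\|_1^2\le5d^2/q$.

Put $r^2=q\sigma^2/5$. Let $\tilde g=\mu'\bar x\zeta/d$ when $G\le r$, and $\tilde g=g$ otherwise. Assumptions 1–4 hold, and (3) becomes
$$\bar x_{k+1}=(1-\mu'\alpha_kY_k)\bar x_k.$$
Here $Y_k=1$ if $G_k>r$. Otherwise $Y_k$ is a fresh copy of a variable $Y$ with finitely many values, whose law does not depend on $\mu'$.

Each coordinate of $\zeta$ is positive with probability $p'=p+q/d$. Also, $\mathbb E\|\zeta\|_1\ge d$ and $\mathbb E[\|\zeta\|_1\mathbb 1_{\{\zeta_1>0\}}]\le3$. Since $\theta_-(2p-1)<0$, the equality case of (13) shows that, for large $d$,
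$$\mathbb EY\le\theta_-(2p'-1)+6/d<0.$$

Take $\bar x_0\ne0$. Choose $\mu'$ outside the countable set of values for which a factor $1-\mu'\alpha_kY_k$ can vanish. Then $U_k=\ln(G_k/r)$ takes finitely many values for each $k$, and for large $k$,
$$U_{k+1}=U_k-\mu'\alpha_kY_k+O(\alpha_k^2).$$
The drift points toward zero from both sides. Hence there are instance-dependent constants $c',C'>0$ such that, for large $k$,
$$\mathbb EU_{k+1}^2\le\mathbb EU_k^2-c'\alpha_k\mathbb E|U_k|+C'\alpha_k^2.$$
Summation gives $\liminf_k\mathbb E|U_k|=0$. By Jensen's inequality, $\mathbb EG_k^2\ge r^2e^{-2\mathbb E|U_k|}$. Therefore
$$\limsup_k\mathbb EV_k\ge\frac{r^2}{2\mu'}\ge\frac{q\sigma^2}{20\mu}.\qquad∎$$

### G. Proof of Theorem 5

*Upper bound.* For $M<144$, use (14) with $p=1/2$ and Lemma 3.

For $M\ge144$, Lemma 1 and (11) give, whenever $g_i\ne0$,
$$\psi(\rho_i)\ge\frac12\cdot\frac{|g_i|}{|g_i|+2\delta_i/\sqrt M}.$$
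Also, $\theta_-\ge\psi-2/\sqrt M$. Apply (13) to each coordinate with its own success probability, and then use Cauchy–Schwarz:
$$g^\top h\ge n\sum_i|g_i|\theta_-(\rho_i)\ge nG\Big[\frac{G}{2(G+2\sigma/\sqrt M)}-\frac2{\sqrt M}\Big].$$
For $G\ge24\sigma/M$, the bracket is at least $1/\sqrt M$. Lemma 3 gives the bound.

*Lower bound.* By scaling, assume $\sigma=2$. Take $f(x)=\frac\mu2\|x\|^2$ on $\mathbb R^2$ and
$$\xi=\big(U,\ \pm(1-U)/2\big)^\top,$$
where $U$ is uniform on $[-1,1]$ and the sign is fair and independent. Both coordinates are uniform on $[-1,1]$. Moreover,
$$\|\xi\|_1\le2,\qquad\mathbb E\|\xi\|_1=1,\qquad\mathbb E[\|\xi\|_1\operatorname{sign}(U)]=-\tfrac14.$$
Adding $g_1$ changes the sign of $U$ with probability at most $G/2$. With $\rho=\mathbb E\operatorname{sign}(\tilde g_1)$, it follows that
$$|\rho|\le G,\qquad n\le1+G,\qquad\mathbb E[N\operatorname{sign}(\tilde g_1)]\le-\tfrac14+3G.$$
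Furthermore, $|\psi-\rho b|\le\min\{1,AG\}$ and $\frac AM(1-MG)\le b\le\frac AM$. Substitution into (12) gives, at every point,
$$h_1\le A\Big(6G-\frac1{4M}\Big).$$
As in Example 2, this forces $\limsup_k\mathbb EG_k\ge1/(24M)$. Since $V\ge G^2/(4\mu)$,
$$\limsup_k\mathbb EV_k\ge\frac{\sigma^2}{9216\,\mu M^2}.\qquad∎$$

## References

[1] X. Li, K.-Y. Lin, L. Li, Y. Hong, and J. Chen, "On faster convergence of scaled sign gradient descent," arXiv:2109.01806, 2021.

[2] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar, "signSGD: Compressed optimisation for non-convex problems," in *Proc. ICML*, 2018.

[3] J. Bernstein, J. Zhao, K. Azizzadenesheli, and A. Anandkumar, "signSGD with majority vote is communication efficient and fault tolerant," in *Proc. ICLR*, 2019.

[4] M. Safaryan and P. Richtárik, "Stochastic sign descent methods: New algorithms and better theory," in *Proc. ICML*, 2021.

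[5] L. Balles, F. Pedregosa, and N. Le Roux, "The geometry of sign gradient descent," arXiv:2002.08056, 2020.

[6] S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, "Error feedback fixes SignSGD and other gradient compression schemes," in *Proc. ICML*, 2019.

[7] D. Carlson, Y.-P. Hsieh, E. Collins, L. Carin, and V. Cevher, "Stochastic spectral descent for discrete graphical models," *IEEE J. Sel. Topics Signal Process.*, vol. 10, 2016.

[8] W. Jiang, D. Yu, S. Yang, W. Yang, Z. Li, and L. Zhang, "Better convergence guarantees for sign-based momentum methods," arXiv:2507.12091, 2025.

[9] H. Tao, D. Yu, and L. Zhang, "When and why SignSGD outperforms SGD: A theoretical study based on $\ell_1$-norm lower bounds," arXiv:2605.06615, 2026.

[10] X. Li and F. Orabona, "On the convergence of stochastic gradient descent with adaptive stepsizes," in *Proc. AISTATS*, 2019.

[11] Y. Drori and O. Shamir, "The complexity of finding stationary points with stochastic gradient descent," in *Proc. ICML*, 2020.

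[12] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, vol. 199, 2023.
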